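# SHARP RATES FOR INERTIAL FORWARD-BACKWARD ALGORITHMS UNDER THE STRICT NESTEROV CONDITION, WITH COEFFICIENTS ALLOWED TO EXCEED ONE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Attouch and Cabot analyzed the inertial forward-backward algorithm for convex minimization by means of a sequence $(t_k)$ attached to its extrapolation coefficients $(\alpha_k)$. Their introductory theorem asserts the rate $o(1/S_k)$ for the values, where $S_k=t_1+\dots+t_k$, whenever $t_{k+1}^2-t_k^2\le m\,t_{k+1}$ for some $m<1$. Their proof also assumes $\alpha_k\le1$. We show that without this assumption the assertion is false: the values can converge arbitrarily slowly, even for a smooth function of one variable. Under the same condition on $(t_k)$, we prove that the correct rate is
$$o\Big(\frac1{S_k}+\frac{T_k^4}{t_k^2S_k^2}\Big),\qquad T_k=\max_{i\le k}t_i .$$
For $t_1=1$, we give a worst-case lower bound of the same form, with $\max(t_{k-1},t_k)$ in place of $T_k$. Among the sequences that also satisfy $k^a\lesssim t_k\lesssim k^b$, where $0\le a\le b\le1$, we find the exact exponent of convergence. The rate $o(1/S_k)$ holds for all of them if and only if $4b\le1+3a$. The upper bound fails for $m=1$.

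**Key words.** Inertial forward-backward algorithms; FISTA; last iterate; lower bounds; proximal point algorithm.

**AMS subject classification.** 49M37, 65K05, 90C25.

## 1. Introduction

Throughout, $\mathcal H$ is a real Hilbert space, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$.

### 1.1. Problem statement

We minimize $\Theta=\Psi+\Phi$ by the algorithm
$$(IFB)\qquad y_k=x_k+\alpha_k(x_k-x_{k-1}),\qquad x_{k+1}=\operatorname{prox}_{s\Psi}\big(y_k-s\nabla\Phi(y_k)\big),\qquad k\ge1 .$$
The standing hypotheses are those of Attouch and Cabot [2].

$(H)$ The function $\Psi:\mathcal H\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous. The function $\Phi:\mathcal H\to\mathbb R$ is convex with an $L$-Lipschitz gradient. Moreover $\operatorname{argmin}\Theta\ne\emptyset$, $0<s\le1/L$ and $\alpha_k\ge0$.

We also use their three conditions on the coefficients, each required for all $k\ge1$:
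$$(K_0)\qquad t_k:=1+\sum_{i\ge k}\prod_{j=k}^i\alpha_j<+\infty,$$
$$(K_1)\quad t_{k+1}^2-t_k^2\le t_{k+1},\qquad\qquad (K_1^+)\quad t_{k+1}^2-t_k^2\le m\,t_{k+1}.$$
Here $m<1$ is fixed, and we may take $m>0$. One has $\alpha_k=(t_k-1)/t_{k+1}$. Conversely, every sequence $t_k\ge1$ satisfying $(K_1)$ arises in this way (Lemma 13). Set
$$S_k=\sum_{i=1}^kt_i,\qquad T_k=\max_{1\le i\le k}t_i,\qquad W_k=\Theta(x_k)-\min\Theta+\frac1{2s}\|x_k-x_{k-1}\|^2 .$$

Condition $(K_1^+)$ limits the increase of $t_k$ but not its decrease. If $t_k$ falls by more than $1$, then $\alpha_k>1$ and the energy $W_k$ may grow. We ask which rate $(K_1^+)$ guarantees on its own.

### 1.2. Historical perspective

The estimate $\Theta(x_k)-\min\Theta=\mathcal O(1/t_k^2)$ comes from the arguments of Nesterov [13] and of Beck and Teboulle [5]. Chambolle and Dossal [8], Aujol and Dossal [4], and Attouch and Peypouquet [3] obtained summability, weak convergence and little-$o$ estimates for particular increasing sequences. For general sequences, Attouch and Cabot found the estimate
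$$W_k=o(1/S_k),\tag{1}$$
which is much stronger than $o(1/t_k^2)$ when $t_k$ grows slowly.

Theorem 1B of [2] states (1) under $(K_0)$ and $(K_1^+)$ alone. The result proved in the body of that paper, Theorem 9, assumes in addition that $\alpha_k\in[0,1]$, because it uses the monotonicity of $W_k$. Our counterexamples concern Theorem 1B and leave Theorem 9 intact. Remark 3 of [2] considers coefficients larger than one, but only for weak convergence.

More recently, Jang and Ryu [11] and Boţ, Fadili and Nguyen [6] proved convergence of the iterates in the critical case $(K_1)$, for sequences with $t_k\to+\infty$. Exact worst-case values for classical increasing sequences are established in [16]. It is shown in [17] that the little-$o$ for the Chambolle–Dossal sequence admits no universal improvement. To our knowledge, no general last-iterate rate better than order $1/t_k^2$ has been proved under $(K_1^+)$ alone.

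Several of our tools have antecedents.

- The quantity $1/S_k$ is the classical rate of the proximal point algorithm with steps $t_k$ [7, 10].
- Moving the reference point of a Lyapunov inequality is a known way to control the last iterate of subgradient methods [15, 18].
- Huber functions are standard worst cases [9], and overshooting a minimizer is a known obstruction for gradient descent with long steps [12].
- Our induction over scales imitates the comparison method of elliptic regularity theory.

### 1.3. Links with dynamical systems

This subsection is heuristic. If iteration $k$ is given the duration $1/t_k$, then $(IFB)$ resembles the time-rescaled heavy ball equation (see [1])
$$\ddot x+\dot x+b(\tau)\nabla\Theta(x)=0,\qquad b\approx s\,t_k^2 .$$
Condition $(K_1^+)$ becomes $\dot b\le mb$, whereas $\alpha_k\le1$ becomes $\dot b\ge-2b$.

Take $s=1$. A trajectory can remain on a slope of size $1/S_k$ until iteration $k$. When $b\approx T_k^2$, its speed there is about $T_k^2/S_k$. If $b$ now falls abruptly to $t_k^2$, the speed is unchanged but the restoring force is weaker. The trajectory can then climb to a height $(T_k^2/S_k)^2/t_k^2$. We prove that no pattern of rises and falls allowed by $(K_1^+)$ does worse.

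### 1.4. Presentation of the results

When $t_1=1$, let $E_N$ denote the worst-case error at iteration $N$. It is the supremum of $\Theta(x_N)-\min\Theta$ over all Hilbert spaces and all data satisfying $(H)$ with
$$s=1,\qquad \operatorname{dist}(x_0,\operatorname{argmin}\Theta)\le1,\qquad x_1=\operatorname{prox}_\Psi(x_0-\nabla\Phi(x_0)).$$
All our examples use this step size and this choice of $x_1$.

**Theorem 1.** *Let $m\in\,]0,1[$.*

**A.** *Under $(H)$, $(K_0)$ and $(K_1^+)$, every sequence generated by $(IFB)$ satisfies*
$$\Theta(x_k)-\min\Theta=o\Big(\frac1{S_k}+\frac{T_k^4}{t_k^2S_k^2}\Big),\qquad \|x_k-x_{k-1}\|=o\Big(\frac{T_k^2}{t_kS_k}\Big),\tag{2}$$
*and converges weakly to a minimizer.*

**B.** *Assume $(K_0)$, $(K_1^+)$ and $t_1=1$. There is a constant $C$, depending only on $m$, such that for all $N\ge2$,*
$$\frac1{896}\Big(\frac1{S_N}+\frac{\max(t_{N-1},t_N)^4}{t_N^2S_N^2}\Big)\le E_N\le C\Big(\frac1{S_N}+\frac{T_N^4}{t_N^2S_N^2}\Big).\tag{3}$$

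**C.** *Let $(\varepsilon_k)$ be any positive sequence tending to $0$. There exist coefficients satisfying $(K_0)$, $(K_1^+)$ and $S_k\asymp k^2$, and a convex function $\Phi:\mathbb R\to\mathbb R$ with $1$-Lipschitz derivative and a unique minimizer, such that a sequence generated by $(IFB)$ with $\Psi=0$ and $s=1$ satisfies*
$$\Phi(x_k)-\min\Phi\ge\varepsilon_k\quad\text{for infinitely many }k .$$

In the situation of part C, estimate (1) would give $o(1/k^2)$. The two sides of (3) have the same order whenever $t_{N-1}$ or $t_N$ is comparable to $T_N$. This includes a fall of any size after a nondecreasing initial segment.

We also show that (1) can fail when $\alpha_k\to1$, and that part A fails for $m=1$. We do not determine the order of $E_N$ at every index of every individual sequence, nor the sharp rate for $m=1$.

### 1.5. Organization of the paper

Section 2 collects the energy estimates. The upper bounds are proved in section 3 and the lower bounds in section 4. Section 5 treats special classes of sequences. Two auxiliary lemmas and the construction for $m=1$ are placed in the appendix.

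## 2. Notations and energy estimates

Replacing $(\Phi,\Psi,s)$ by $(s\Phi,s\Psi,1)$ leaves the iterates unchanged, so we take $s=1$. In sections 2 and 3 we assume $(H)$, $(K_0)$ and $(K_1^+)$. The letter $C$ denotes constants that depend only on $m$.

We suppose that $\Theta(x_1)<+\infty$. This does not restrict the asymptotic statements, since $\Theta(x_2)$ is always finite and the sum in Proposition 3 can be started at $k=2$. Put
$$\delta_k=\Theta(x_k)-\min\Theta,\qquad z_k=x_{k-1}+t_k(x_k-x_{k-1}),$$
$$Q_k=\tfrac12t_k^2\|x_k-x_{k-1}\|^2,\qquad r_k=t_k^2-t_{k+1}^2+t_{k+1}.$$
Then $t_k^2W_k=t_k^2\delta_k+Q_k$ and $\|z_k-x_k\|^2\le2Q_k$. We have
$$(1-m)\max\{t_k,\ t_{k+1},\ |t_k^2-t_{k+1}^2|\}\le r_k\le t_k^2 .\tag{4}$$
If $t_{k+1}\ge t_k$, the left inequality follows from $(K_1^+)$. If $t_{k+1}<t_k$, then $r_k\ge t_k^2-t_{k+1}^2$ and $r_k\ge t_k$. The right inequality holds because $t_{k+1}\ge1$. Summing $(K_1)$ also gives
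$$T_k^2\le t_1^2-t_1+S_k .\tag{5}$$

The next two statements are essentially contained in [2, 5, 8].

**Lemma 2.** *For $k\ge1$ and $u\in\operatorname{dom}\Theta$,*
$$t_{k+1}^2\big(\Theta(x_{k+1})-\Theta(x_k)\big)+Q_{k+1}\le(1-1/t_k)\,Q_k,\tag{6}$$
$$t_{k+1}^2\big(\Theta(x_{k+1})-\Theta(u)\big)+\tfrac12\|z_{k+1}-u\|^2\le(t_k^2-r_k)\big(\Theta(x_k)-\Theta(u)\big)+\tfrac12\|z_k-u\|^2.\tag{7}$$

*Proof.* The descent rule [5, Lemma 2.3] states that, for all $x\in\mathcal H$,
$$\Theta(x_{k+1})+\tfrac12\|x_{k+1}-x\|^2\le\Theta(x)+\tfrac12\|y_k-x\|^2 .$$
Multiply it by $t_{k+1}^2$. The choice $x=x_k$ gives (6), with the smaller factor $(1-1/t_k)^2$.

For (7), take $x=(1-1/t_{k+1})x_k+u/t_{k+1}$. Then $t_{k+1}(x_{k+1}-x)=z_{k+1}-u$ and $t_{k+1}(y_k-x)=z_k-u$, and it remains to use the convexity of $\Theta$. ∎

**Proposition 3.** *Let $\mathcal R=t_1^2W_1+\operatorname{dist}(x_1,\operatorname{argmin}\Theta)^2$. Then $\sum_{k\ge1}t_kW_k\le C\mathcal R$.*

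*Proof.* Sum (7), taking for $u$ the minimizer nearest to $x_1$. This gives $\sum r_k\delta_k\le2\mathcal R$. Inequality (6) can be written
$$t_{k+1}^2W_{k+1}+Q_k/t_k\le t_k^2W_k+(t_{k+1}^2-t_k^2)\,\delta_k .$$
By (4), both $\sum t_k\delta_k$ and $\sum Q_k/t_k$ are therefore at most $C\mathcal R$. ∎

We need a Lyapunov inequality that dissipates kinetic energy in proportion to the falls of $t_k^2$. Fix integers $1\le M<N$, and set
$$B=\max_{M\le k\le N}t_k^2,\qquad \gamma=\frac{1-m}6,\qquad \theta_k=\gamma\Big(1+\frac{t_k^2}B\Big),$$
$$A_k=(1+\theta_k)t_k^2,\qquad \rho_k=A_k-A_{k+1}+t_{k+1},$$
$$\mathcal F_k(u)=A_k\big(\Theta(x_k)-\Theta(u)\big)+\theta_kQ_k+\tfrac12\|z_k-u\|^2 .$$
For $M\le k\le N$ we have $\gamma\le\theta_k\le1$, $t_k^2\le A_k\le2B$ and $\mathcal F_k(x_k)\le2Q_k$.

**Proposition 4.** *For $M\le k<N$, we have $r_k/2\le\rho_k\le2r_k\le2B$. Moreover, for every $u\in\operatorname{dom}\Theta$,*
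$$\mathcal F_{k+1}(u)+\rho_k\big(\Theta(x_k)-\Theta(u)\big)+\frac\gamma{2B}\,\rho_kQ_k\le\mathcal F_k(u).\tag{8}$$

*Proof.* By (4),
$$|\rho_k-r_k|=\gamma\Big(1+\frac{t_k^2+t_{k+1}^2}B\Big)|t_k^2-t_{k+1}^2|\le\frac{3\gamma}{1-m}\,r_k=\frac{r_k}2 .$$
Add $\theta_{k+1}$ times (6) to (7). The result is (8), except that the coefficient of $Q_k$ on the left is $\theta_k-\theta_{k+1}+\theta_{k+1}/t_k$. Since $t_kt_{k+1}\le B$, this coefficient is at least
$$\frac\gamma B(t_k^2-t_{k+1}^2)+\frac\gamma B\,t_{k+1}=\frac\gamma B\,r_k\ge\frac\gamma{2B}\,\rho_k .\qquad∎$$

## 3. Convergence rates for the values and the velocities

We keep $M$, $N$ and $B$ fixed. The time remaining at index $k$ is measured by
$$\sigma_k=\sum_{i=k}^{N-1}\rho_i\qquad(M\le k\le N).$$
By a *minorant* we mean a continuous affine function $\ell\le\Theta$. Its gap at index $k$ is
$$G_k(\ell)=\Theta(x_k)-\ell(x_k)+Q_k/B\ \ge0 .$$
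The plan is to carry a minorant with small slope and small gap from index $M$ to an index close to $N$.

### 3.1. Comparison with the proximal point algorithm

Given $M\le n<N$, set $w_n=x_n$. For $n\le k<N$, define
$$w_{k+1}=\operatorname{prox}_{\rho_k\Theta}(w_k),\qquad p_k=\frac{w_k-w_{k+1}}{\rho_k},\qquad \ell_k(x)=\Theta(w_{k+1})+\langle p_k,x-w_{k+1}\rangle .$$
Since $p_k\in\partial\Theta(w_{k+1})$, each $\ell_k$ is a minorant. Evaluating it at $w_k$ gives
$$\rho_k\|p_k\|^2\le\Theta(w_k)-\Theta(w_{k+1}).\tag{9}$$
The monotonicity of $\partial\Theta$ yields $\langle p_k-p_{k+1},p_{k+1}\rangle\ge0$, so $\|p_k\|$ is nonincreasing.

**Proposition 5.** *Let $h\ge B$, and suppose that some minorant $\ell$ satisfies*
$$\|\nabla\ell\|+\sqrt{G_n(\ell)/h}\le V.\tag{10}$$
*Let $j\le N$ satisfy $h\le\sigma_n-\sigma_j\le6h$. Then $\|p_{j-1}\|\le V$, and*
$$t_j^2\big(\Theta(x_j)-\Theta(x_n)\big)_++Q_j+\|x_j-w_j\|^2+\sum_{k=n}^{j-1}\rho_kG_k(\ell_k)\le CBhV^2.\tag{11}$$

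*Proof.* Write $\sigma=\sigma_n-\sigma_j$ and $\Delta=\Theta(x_n)-\Theta(w_j)\ge0$. By (9) and the Cauchy–Schwarz inequality,
$$\sigma\|p_{j-1}\|^2\le\Delta,\qquad \|x_n-w_j\|^2\le\sigma\Delta .$$
Since $\Theta(w_j)\ge\ell(w_j)$, we obtain $\Delta\le G_n(\ell)+\|\nabla\ell\|\sqrt{\sigma\Delta}$. Hence
$$\sqrt\Delta\le\sqrt\sigma\,\|\nabla\ell\|+\sqrt{G_n(\ell)}\le\sqrt\sigma\,V .$$
It follows that $\|p_{j-1}\|\le V$ and $\Delta\le6hV^2$. From (10) we also have $Q_n\le BhV^2$.

Now apply (8) with $u=w_{k+1}$. We use the two relations
$$\Theta(x_k)-\Theta(w_{k+1})=\Theta(x_k)-\ell_k(x_k)+\langle p_k,x_k-w_{k+1}\rangle,$$
$$\mathcal F_k(w_{k+1})\le\mathcal F_k(w_k)+A_k\big(\Theta(w_k)-\Theta(w_{k+1})\big)+\rho_k\langle p_k,z_k-w_{k+1}\rangle .$$
They give
$$\begin{aligned}\mathcal F_{k+1}(w_{k+1})&+\rho_k\big(\Theta(x_k)-\ell_k(x_k)\big)+\frac\gamma{2B}\rho_kQ_k\\&\le\mathcal F_k(w_k)+2B\big(\Theta(w_k)-\Theta(w_{k+1})\big)+\rho_k\langle p_k,z_k-x_k\rangle .\end{aligned}$$
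By Young's inequality,
$$\langle p_k,z_k-x_k\rangle\le\|p_k\|\sqrt{2Q_k}\le\frac\gamma{4B}Q_k+\frac{2B}\gamma\|p_k\|^2 .$$
Summing over $k$ and using (9), we find
$$\mathcal F_j(w_j)+\frac\gamma4\sum_{k=n}^{j-1}\rho_kG_k(\ell_k)\le2Q_n+CB\Delta\le CBhV^2.\tag{12}$$

It remains to bound $\mathcal F_j(w_j)$ from below. Let $d=\Theta(x_j)-\Theta(w_j)$. Since $p_{j-1}\in\partial\Theta(w_j)$, we have $d\ge-V\|x_j-w_j\|$. Also $\|x_j-w_j\|^2\le4Q_j+2\|z_j-w_j\|^2$. Therefore
$$\begin{aligned}\mathcal F_j(w_j)&\ge t_j^2d_+-2BV\|x_j-w_j\|+\frac\gamma2Q_j+\frac\gamma8\|x_j-w_j\|^2\\&\ge t_j^2d_++\frac\gamma2Q_j+\frac\gamma{16}\|x_j-w_j\|^2-\frac{16}\gamma B^2V^2 .\end{aligned}$$
Insert this in (12). As $B\le h$ and $d\ge\Theta(x_j)-\Theta(x_n)$, we obtain (11). ∎

### 3.2. A substitute for the monotonicity of the energy

Call an index $n\in[M,N[$ *$(h,V)$-good* if $3h\le\sigma_n\le6h$ and (10) holds for some minorant. The next lemma halves $h$. The factor lost in $V$ tends to $1$ as $h/B\to+\infty$, so that repeated use costs only a bounded factor.

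**Lemma 6.** *Let $h\ge8B$, and let $n$ be $(h,V)$-good. Then there is an $(h/2,V')$-good index $k$ with*
$$V'=\big(1+C\sqrt{B/h}\big)V,\qquad \Theta(x_k)\le\Theta(x_n)+ChV^2 .$$

*Proof.* Let $J=\{k:\ 3h/2\le\sigma_k\le2h\}$, a subset of $]n,N[$. Since every $\rho_k$ is at most $2B$,
$$\sum_{k\in J}\rho_k\ge h/2-2B\ge h/4 .$$
By (11) with $j=N$, some $k\in J$ satisfies $G_k(\ell_k)\le CBV^2$.

We have $h\le\sigma_n-\sigma_k\le6h$, so Proposition 5 also applies with $j=k$. It gives $\|p_k\|\le\|p_{k-1}\|\le V$ and $\|x_k-w_k\|\le C\sqrt{Bh}\,V$. Thus
$$\|\nabla\ell_k\|+\sqrt{2G_k(\ell_k)/h}\le\big(1+C\sqrt{B/h}\big)V ,$$
and $k$ is $(h/2,V')$-good. Finally, $\ell_k(w_k)\le\Theta(w_k)\le\Theta(x_n)$, so
$$\Theta(x_k)\le G_k(\ell_k)+\ell_k(w_k)+\|p_k\|\,\|x_k-w_k\|\le\Theta(x_n)+ChV^2.\qquad∎$$

**Theorem 7.** *Assume $(H)$, $(K_0)$, $(K_1^+)$ and $s=1$. For $1\le M\le N$, set*
$$B=\max_{M\le k\le N}t_k^2,\qquad \Lambda=\frac{B^2}{t_N^2\,(B+S_N-S_M)} .$$
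*Then*
$$\|x_N-x_{N-1}\|^2\le C\Lambda\,W_M,\qquad \Theta(x_N)-\min\Theta\le C(1+\Lambda)\,W_M .$$

*Proof.* The case $M=N$ is immediate, so let $M<N$. By (4) and Proposition 4,
$$S_N-S_M\le C\sigma_M.\tag{13}$$

*Case $\sigma_M<24B$.* Sum (8) with $u=x_M$. Since $\Theta(x_k)-\Theta(x_M)\ge-\delta_M$, we get
$$t_N^2\delta_N-2B\delta_M+\gamma Q_N\le\mathcal F_N(x_M)\le2Q_M+\sigma_M\delta_M .$$
Hence $t_N^2W_N\le CBW_M$. By (13) we have $B\le Ct_N^2\Lambda$, which proves both estimates.

*Case $\sigma_M\ge24B$.* Put $h_0=\sigma_M/3$ and $V_0=\sqrt{W_M/h_0}$. The constant minorant $\ell=\min\Theta$ satisfies $G_M(\ell)\le W_M$, so $M$ is $(h_0,V_0)$-good.

Apply Lemma 6 successively at the scales $h_i=2^{-i}h_0$, as long as $h_i\ge8B$. Over these scales,
$$\sum_i\sqrt{B/h_i}\le2,\qquad \sum_ih_i\le2h_0 .$$
The first bound shows that all the successive values of $V$ are at most $CV_0$. The second controls the total increase of $\Theta$. We end with an $(h,V)$-good index $n$ such that
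$$4B\le h<8B,\qquad V\le CV_0,\qquad \delta_n\le\delta_M+Ch_0V_0^2\le CW_M .$$
A last application of (11), with $j=N$, yields
$$t_N^2(\delta_N-\delta_n)_++Q_N\le CB^2V_0^2\le C\,\frac{B^2}{\sigma_M}\,W_M .$$
By (13), $B+S_N-S_M\le C\sigma_M$. The right-hand side is therefore at most $Ct_N^2\Lambda W_M$, and both estimates follow. ∎

### 3.3. Proof of the upper bounds in Theorem 1

With $S_0=0$, let
$$J_N=\{M\le N:\ S_M\ge S_N/3,\ \ S_{M-1}\le2S_N/3\},\qquad \eta_N=\sum_{k\in J_N}t_kW_k .$$
The intervals $[S_{k-1},S_k]$ with $k\in J_N$ cover $[S_N/3,2S_N/3]$. Hence some $M\in J_N$ satisfies $W_M\le3\eta_N/S_N$. For this $M$ we have $B\le T_N^2$ and, since $B\ge t_M$,
$$B+S_N-S_M\ge S_N-S_{M-1}\ge S_N/3 .$$
Theorem 7 now gives
$$\delta_N\le C\eta_N\Big(\frac1{S_N}+\frac{T_N^4}{t_N^2S_N^2}\Big),\qquad \|x_N-x_{N-1}\|^2\le C\eta_N\,\frac{T_N^4}{t_N^2S_N^2}.$$
Since $S_N\to+\infty$, we have $\min J_N\to+\infty$. Thus $\eta_N\to0$ by Proposition 3, which proves (2).

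Proposition 3 also gives $\eta_N\le C\mathcal R$. For the data defining $E_N$, the descent rule for the step from $x_0$ to $x_1$ shows that $\mathcal R\le3$. This proves the upper bound in (3).

Finally, (2) and (5) imply $t_k^2W_k\to0$. For a minimizer $u$, the quantity $t_k^2\delta_k+\frac12\|z_k-u\|^2$ converges by (7), so $\|x_k-u\|$ converges. Every weak cluster point is a minimizer because $\delta_k\to0$. By Opial's lemma [14], these two properties imply weak convergence. ∎

## 4. Lower bounds

In this section $(K_1)$ holds, $t_1=1$, $\mathcal H=\mathbb R$ and $\Psi=0$. We write $y_0=x_0$.

### 4.1. The error at a prescribed iteration

The speed and the displacement produced by a constant unit force are
$$\nu_1=1,\qquad \nu_{k+1}=1+\alpha_k\nu_k,\qquad D_k=\nu_1+\dots+\nu_k .$$
More precisely, an induction shows that the formulas
$$x_k=x_0-cD_k,\qquad y_{k-1}=x_k+c\tag{14}$$
describe the iterates as long as $\Phi'=c$ at the points $y_{k-1}$ so defined.

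**Lemma 8.** *For $k\ge1$,*
$$D_k+(t_k-1)\nu_k=S_k,\qquad \nu_k\ge\frac{t_k}2,\qquad \nu_{k+1}\ge\frac{t_k^2}{4t_{k+1}} .$$

*Proof.* We have $t_{k+1}\nu_{k+1}=t_{k+1}+(t_k-1)\nu_k$, which gives the identity by induction. If $\nu_k\ge t_k/2$, then
$$t_{k+1}\nu_{k+1}\ge t_{k+1}+\tfrac12(t_k^2-t_k)=\tfrac12t_{k+1}^2+\tfrac12(r_k+t_{k+1}-t_k).$$
The last bracket is nonnegative, since $r_k\ge0$ always and $r_k\ge t_k$ when $t_{k+1}<t_k$. This proves the second assertion by induction. The middle expression is at least $1+\frac12(t_k^2-t_k)\ge t_k^2/4$, which is the third. ∎

**Proposition 9.** *For $N\ge2$,*
$$E_N\ge\frac1{56}\Big(\frac1{S_N}+\frac{\nu_N^2}{S_N^2}\Big).$$

*Proof.* Take $x_0=1$. Define $\Phi$ by $\Phi(0)=0$ and
$$\Phi'(x)=\min(x,c)\quad(x\ge0),\qquad \Phi'(x)=x/2\quad(x\le0).$$

If $c=1/(2D_N)$, then (14) holds up to $k=N$ and $x_N=1/2\ge c$. Hence $\Phi(x_N)\ge c/4\ge1/(8S_N)$.

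If $c=1/D_{N-1}$, then (14) holds up to $k=N-1$ and $x_{N-1}=0$. The next extrapolation overshoots to $y_{N-1}=-c(\nu_N-1)$. Then $x_N=y_{N-1}/2$, and
$$\Phi(x_N)=\frac{x_N^2}4\ge\frac{(\nu_N-1)^2}{16S_N^2}.$$

Combining the two examples,
$$\frac1{S_N}+\frac{\nu_N^2}{S_N^2}\le\frac3{S_N}+\frac{2(\nu_N-1)^2}{S_N^2}\le56\,E_N.\qquad∎$$

By Lemma 8, $\nu_N\ge\max(t_{N-1},t_N)^2/(4t_N)$. This gives the lower bound in (3) and completes the proof of Theorem 1B.

**Remark 1.** In the first example,
$$|x_N-x_{N-1}|=\frac{\nu_N}{2D_N}\ge\frac{\max(t_{N-1},t_N)^2}{8t_NS_N}.$$
The velocity estimate is therefore sharp in the same sense as the estimate for the values.

### 4.2. Proof of Theorem 1C

We repeat the overshoot infinitely often on a single function. Let $\lambda=(1+m/4)^{-1}$, and set $\Phi(x)=\lambda x^2/2$ for $x\le0$. The sequence $(t_k)$ is a concatenation of blocks of the form
$$1,\quad 1+\tfrac m2,\quad\dots,\quad 1+\tfrac m2(q-1),\quad 1,\quad \tau,\qquad\text{with } 1+\tfrac m4<\tau\le1+\tfrac m2 .$$
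Conditions $(K_0)$ and $(K_1^+)$ hold by Lemma 13. We use repeatedly the fact that $t_{k+1}=1$ implies $y_k=z_k$ and $\alpha_{k+1}=0$.

Suppose that block $j$ begins at index $n+1$, with $y_n=a_j>0$. For the first block, $n=0$ and $a_1=1$. Let $D$ and $\Sigma$ be the values of $D_q$ and $S_q$ computed for the ramp $1,1+\frac m2,\dots$ alone. Prescribe
$$\Phi'=c_j\ \text{ on }[2c_j,a_j],\qquad c_j=\frac{a_j}{D+1}.$$
Since $\alpha_{n+1}=0$, formula (14) describes the next $q$ steps, and $y_n,\dots,y_{n+q-1}$ all lie in $[2c_j,a_j]$. By the identity in Lemma 8,
$$z_{n+q}=a_j-c_j\Sigma=-\zeta_j,\qquad\text{where }\ \zeta_j=a_j\,\frac{\Sigma-D-1}{D+1}.$$
With $t=1+\frac m2(q-1)$, the same lemma gives $\Sigma-D\ge t(t-1)/2$, while $D\le\Sigma\le q^2$. Hence there is $\kappa>0$, depending only on $m$, such that $\zeta_j\ge\kappa a_j$ for all large $q$.

As $t_{n+q+1}=1$, we get $x_{n+q+1}=-(1-\lambda)\zeta_j$. Consequently
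$$\Phi(x_{n+q+1})\ge\tfrac\lambda2(1-\lambda)^2\kappa^2a_j^2 .$$
This bound does not depend on $q$. Choose $q\ge n+2$ so large that it exceeds $\varepsilon_{n+q+1}$.

The last entry of the block prepares the return to the positive half-line. We have $y_{n+q+1}=x_{n+q+1}<0$, so
$$z_{n+q+2}=(1-\lambda\tau)\,x_{n+q+1}=(\lambda\tau-1)(1-\lambda)\zeta_j=:a_{j+1}.$$
Choose $\tau>1/\lambda$ close enough to $1/\lambda$ that $0<a_{j+1}\le c_j$. The next block begins with the entry $1$, so $y_{n+q+2}=a_{j+1}$ and the induction continues.

Complete $\Phi'$ by affine interpolation on each interval $[a_{j+1},2c_j]$, and by the value $c_1$ on $[1,+\infty[$. Since $c_{j+1}\le a_{j+1}\le c_j\le a_j/2$, the interpolating slopes lie in $[0,1]$, and $a_j\to0$. Thus $\Phi'$ is nondecreasing and $1$-Lipschitz on $\mathbb R$, and it vanishes only at $0$.

The choice $q\ge n+2$ ensures that $T_k$ is bounded below by a positive multiple of $k$. Together with (5) and $t_k\le k$, this gives $S_k\asymp k^2$. ∎

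## 5. Application to special classes of sequences

### 5.1. Case $T_k=\mathcal O(t_k)$

By (5), we then have $T_k^4/(t_k^2S_k^2)=\mathcal O(1/S_k)$. Under $(H)$, $(K_0)$ and $(K_1^+)$, Theorem 1A gives
$$\Theta(x_k)-\min\Theta=o(1/S_k),\qquad \|x_k-x_{k-1}\|=o(t_k/S_k).$$
So (1) remains true, although $\alpha_k$ may exceed $1$ infinitely often. The velocity estimate improves on the rate $o(S_k^{-1/2})$ of [2] by the factor $t_k/\sqrt{S_k}$. If $(t_k)$ is bounded, both rates are $o(1/k)$.

### 5.2. Case $k^a\lesssim t_k\lesssim k^b$

Fix $m\in\,]0,1[$ and $0\le a\le b\le1$. Let $\mathcal T(a,b)$ be the class of sequences that satisfy $(K_0)$, $(K_1^+)$ and $ck^a\le t_k\le c'k^b$ for some $c,c'>0$. Put
$$\beta=\min\big\{1+a,\ \max(2a,\ 2+4a-4b)\big\}.$$

**Corollary 10.**

*(i) Under $(H)$, every sequence in $\mathcal T(a,b)$ gives $\Theta(x_k)-\min\Theta=o(k^{-\beta})$.*

*(ii) There is a sequence in $\mathcal T(a,b)$ such that, for every $\omega_k\to+\infty$, some problem in $\ell^2$ satisfies $\limsup\,\omega_kk^\beta(\Theta(x_k)-\min\Theta)=+\infty$.*

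*(iii) Estimate (1) holds for all problems and all sequences in $\mathcal T(a,b)$ if and only if $4b\le1+3a$.*

*Proof.* By (5), $S_k\gtrsim k^{1+a}+T_k^2$. Hence $T_k^2/S_k\lesssim\min(1,k^{2b-1-a})$, and (i) follows from (2). If $4b\le1+3a$, then $T_k^4\lesssim t_k^2S_k$, so (2) implies (1).

For the lower bounds, let $N_j=4^j$ and define
$$t_k=\max\Big\{1+\tfrac m2(k^a-1),\ \ \tfrac m2\big(k-N_j+\tfrac12N_j^b\big)\Big\}\qquad(N_{j-1}\le k<N_j,\ j\ge1).$$
The second entry is positive only when $k>N_j/2$. We have $t_1=1$ and $t_{k+1}-t_k\le m/2$, so the sequence belongs to $\mathcal T(a,b)$ by Lemma 13. At $N=N_j$,
$$t_{N-1}\asymp N^b,\qquad t_N\asymp N^a,\qquad S_N\lesssim N^{1+a}+N^{2b}.$$
Thus (3) gives $E_N\gtrsim N^{-\beta}$. If $4b>1+3a$, then $b>a$, and (3) also gives
$$S_NE_N\gtrsim\frac{N^{4b-2a}}{N^{1+a}+N^{2b}}\longrightarrow+\infty .$$
Lemma 14 turns these two bounds into (ii) and the remaining half of (iii). ∎

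In particular, for $a=0$, the growth $t_k=\mathcal O(k^{1/4})$ guarantees (1) under $(K_1^+)$, and no larger power does. The table lists the three regimes.

| Range of $b$ | $b\le\frac{1+3a}4$ | $\frac{1+3a}4\le b\le\frac{1+a}2$ | $b\ge\frac{1+a}2$ |
|---|---|---|---|
| Sharp rate on $\mathcal T(a,b)$ | $o(k^{-(1+a)})$ | $o(k^{-(2+4a-4b)})$ | $o(k^{-2a})$ |

### 5.3. Case $\alpha_k\to1$

The preceding counterexamples have unbounded coefficients. The failure of (1) does not require this.

**Corollary 11.** *For each $m\in\,]0,1[$, there are coefficients satisfying $(K_0)$, $(K_1^+)$, $\alpha_k\to1$ and $S_k\asymp k^2$, and a problem in $\ell^2$, for which $\limsup k^2(\Theta(x_k)-\min\Theta)=+\infty$.*

*Proof.* Let $t_1=1$ and $t_{k+1}=t_k+m/2$, except on the ranges $n_j\le k<n_j+j^2$, where we set
$$t_{k+1}=\frac{t_k-1}{1+1/j}.$$
Choose the $n_j$ successively, so large that these ranges are disjoint and
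$$n_j\ge j^2,\qquad t_{n_j}\ge mn_j/4,\qquad t_{n_j+j^2}\ge j .$$
Lemma 13 applies. We have $t_k\to+\infty$, and $\alpha_k=1+1/j$ on the $j$-th range, so $\alpha_k\to1$. Also $T_k\asymp k$, and hence $S_k\asymp k^2$.

For $N=n_j+j^2\le2n_j$, Lemma 8 gives
$$\nu_N\ge(1+1/j)^{j^2}\nu_{n_j}\ge2^jmN/16 .$$
By Proposition 9, $N^2E_N\gtrsim4^j$. We conclude with Lemma 14. ∎

### 5.4. Critical case $m=1$

Condition $(K_1^+)$ cannot be weakened to $(K_1)$ in Theorem 1A. This remains so in the setting of section 5.1, and with $\mathcal O$ in place of $o$.

**Proposition 12.** *There are coefficients satisfying $(K_0)$, $(K_1)$ and $T_k\le4t_k$ for all $k$, and a problem in $\ell^2$, for which $\limsup S_k(\Theta(x_k)-\min\Theta)=+\infty$.*

The proof is given in section 6.2.

## 6. Appendix

### 6.1. Two auxiliary results

**Lemma 13.** *Let $t_k\ge1$ satisfy $(K_1)$. Then $\alpha_k=(t_k-1)/t_{k+1}$ satisfies $(K_0)$, and its associated sequence is $(t_k)$. Moreover, if $t_k\ge1$ and $t_{k+1}-t_k\le m/2$ for all $k$, then $(K_1^+)$ holds.*

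*Proof.* Iterating $t_k=1+\alpha_kt_{k+1}$ gives
$$t_k=1+\sum_{i=k}^{n-1}\prod_{j=k}^i\alpha_j+t_k\prod_{j=k}^n\Big(1-\frac1{t_j}\Big).$$
Condition $(K_1)$ implies $t_{j+1}\le t_j+1$. Hence $\sum1/t_j=+\infty$, and the last product tends to $0$. The final assertion is clear when $t_{k+1}\le t_k$. Otherwise $t_{k+1}^2-t_k^2\le2t_{k+1}(t_{k+1}-t_k)\le m\,t_{k+1}$. ∎

**Lemma 14.** *Fix the coefficients and a positive sequence $(\mu_k)$. Consider problems on $\mathbb R$ that satisfy $(H)$ with $s=1$, start from $x_0=1$, and have $\Phi,\Psi$ nonnegative and zero at $0$. If $\mu_N\Theta(x_N)$ is unbounded over these problems and over $N$, then a single problem in $\ell^2$ satisfies $\limsup\mu_k(\Theta(x_k)-\min\Theta)=+\infty$.*

The examples of Proposition 9 are of this kind.

*Proof.* By the descent rule with $x=0$, the values at any fixed index are bounded over these problems. We can therefore choose problems $(\Phi_j,\Psi_j)$ and indices $N_j\to+\infty$ at which the value is at least $j^3/\mu_{N_j}$. For $x=(\xi_j)\in\ell^2$, set
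$$\Phi(x)=\sum_jj^{-2}\Phi_j(j\xi_j),\qquad \Psi(x)=\sum_jj^{-2}\Psi_j(j\xi_j),\qquad x_0=(1/j)_{j\ge1}.$$
Then $0\le\Phi\le\frac12\|\cdot\|^2$, the gradient of $\Phi$ is $1$-Lipschitz, and $(H)$ holds with $\min\Theta=0$. The algorithm acts coordinatewise. Its $j$-th coordinate is the $j$-th scalar trajectory divided by $j$. Hence $\mu_{N_j}\Theta(x_{N_j})\ge j$. ∎

### 6.2. Proof of Proposition 12

Consider a finite sequence with $t_1=1$ that satisfies $(K_1)$ and $T_k\le4t_k$. We extend it, preserving these properties, up to an index $N$ at which $S_N\Theta(x_N)$ is as large as we wish for some scalar problem. Repeating the extension and applying Lemmas 13 and 14 then proves the proposition.

*Construction.* Continue the sequence by Nesterov's rule $t_{k+1}^2-t_{k+1}=t_k^2$, up to an index $n$ at which $\tau:=t_n$ is large. This rule keeps $S_k-t_k^2$ constant, so we may assume $S_n\le2\tau^2$ and $T_n=\tau$. Take
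$$\Phi=0,\qquad \Psi(x)=c|x|,\qquad c=\frac1{4\tau^2},\qquad x_0=1 .$$
For $k\le n$ we have $x_k\ge z_k=1-cS_k\ge1/2$.

Call $k\ge n$ a *crossing* if $x_{k-1}x_k\le0$. At a crossing, set $t_{k+1}=\tau$. At every other $k\ge n$, use Nesterov's rule. Condition $(K_1)$ is preserved.

Let $g_k=y_{k-1}-x_k\in\partial\Psi(x_k)$ and $\mathcal E_k=t_k^2\Psi(x_k)+\frac12z_k^2$. From $z_{k+1}=z_k-t_{k+1}g_{k+1}$ and $g_kx_k=\Psi(x_k)$, we obtain
$$\mathcal E_k-\mathcal E_{k+1}=r_k\Psi(x_k)+t_{k+1}(t_{k+1}-1)\big(\Psi(x_k)-g_{k+1}x_k\big)+\tfrac12t_{k+1}^2g_{k+1}^2\ \ge0.\tag{15}$$
Since $\mathcal E_1\le1/2$, we have $|z_k|\le1$. As $x_k$ is a convex combination of $x_{k-1}$ and $z_k$, also $|x_k|\le1$ and $t_k|x_k-x_{k-1}|\le2$.

*Size of $t_k$.* Suppose that $k_0\ge n$, that $t_{k_0}=\tau$, and that none of $k_0,\dots,k$ is a crossing. Then $g_i$ is constant and equal to $\pm c$ on this range, so
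$$2\ge|z_k-z_{k_0}|=c\sum_{i=k_0+1}^kt_i=c\,(t_k^2-\tau^2).$$
Thus $t_k\le3\tau$ and $k-k_0\le8\tau$. It follows that $\tau\le t_k\le4\tau$ for all $k\ge n$, and that every interval of length $9\tau$ after $n$ contains a crossing.

*Motion after a crossing.* At a crossing $k$, both $|x_{k-1}|$ and $|x_k|$ are at most $2/\tau$, and $x_kz_k\ge0$. Suppose also that $\mathcal E_k\ge1/16$. For large $\tau$ this forces $|z_k|\ge1/3$, say $z_k\ge1/3$.

Each step changes $z$ by at most $4\tau c=1/\tau$, so $z_{k+i}\ge1/6$ for $0\le i\le\tau/6$. The averaging relation between $x$ and $z$ then gives
$$x_{k+i}\ge\frac16\Big(1-\Big(1-\frac1{4\tau}\Big)^i\Big)\qquad(1\le i\le\tau/6).$$
In particular, there is no crossing in $[k+2,\,k+\tau/6]$, and $|x_{k+\lfloor\tau/6\rfloor}|\ge1/200$ for large $\tau$.

*Loss of energy.* The first term in (15) vanishes unless $k$ is a crossing, and the second vanishes unless $k+1$ is a crossing. Each of them is $\mathcal O(1/\tau)$. The third term is always $\mathcal O(1/\tau^2)$.

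We start with $\mathcal E_n\ge1/8$. As long as $\mathcal E_k\ge1/16$ and $k\le n+\tau^{3/2}$, only $\mathcal O(\tau^{1/2})$ crossings have occurred, and the total loss is $\mathcal O(\tau^{-1/2})$. For large $\tau$, we therefore have $\mathcal E_k\ge1/16$ on the whole range $n\le k\le n+\tau^{3/2}$.

Choose a crossing $k$ in the second half of this range, and let $N=k+\lfloor\tau/6\rfloor$. Then
$$S_N\Psi(x_N)\ge\frac{\tau^{5/2}}2\cdot\frac c{200}=\frac{\tau^{1/2}}{1600},$$
which is arbitrarily large. ∎
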